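\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\x}{\mathbf{x}}

\begin{document}

\title{Universal Online Trading Based on the Perceptron Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of V'yugin and Trunov on universal
trading. The theorem says that a randomized trader holding at most one share
can match, on any bounded price sequence, the average gain of every normalized
strategy from a given RKHS (Reproducing Kernel Hilbert Space), and hence of
every normalized continuous strategy. The original proof goes through
calibrated forecasts. Here the position is given by an explicit formula, and
its regret is bounded by expanding one square, as in the convergence proof for
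the perceptron. No forecast error has to be estimated. All bounds of the
theorem are recovered, with smaller constants, and the regret is of order
$\sqrt n$ in place of $n^{3/4+\epsilon}$.
\end{abstract}

\section{Introduction}\label{intro}

A trader who has no statistical model of the market can still try to earn as
much as the best rule from a large class. Strategies with this property are
called universal. Their study goes back to \citet{Cover} and, in the presence
of side information, to \citet{CoverOrd}.

\citet{VT} considered the following game with one stock (see also
\citealt{Vyugin}). At step $i$, {\it Trader} sees a signal $\x_i$ and takes a
random position of $\tilde M_i=\pm1$ shares. Then {\it Stock Market} moves the
price from $S_{i-1}$ to $S_i\in[0,1]$, and {\it Trader} earns
$\tilde M_i\Delta S_i$, where $\Delta S_i=S_i-S_{i-1}$. Their main result is a
strategy such that, for every continuous function $D$, almost surely
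\begin{equation}\label{goal}
\liminf_{n\to\infty}\frac1n\left(\sum_{i=1}^n\tilde M_i\Delta S_i-
\|D\|_+^{-1}\sum_{i=1}^nD(\x_i)\Delta S_i\right)\ge0,
\end{equation}
where $\|D\|_+=\max\{1,\|D\|_\infty\}$. The result includes an explicit regret
bound of order $n^{3/4+\epsilon}$ for $D$ in an RKHS, and a version without
short selling. The proof first builds price forecasts that are calibrated in
the sense of \citet{Dawid}. For this it joins the random rounding of
\citet{KF} to the defensive forecasting of \citet{VTS}, and runs an induction
over epochs with finer and finer grids. The trader then plays the best response
to these forecasts.

Full calibration is known to be more than a decision maker needs. For binary
outcomes, \citet{Vovk} obtains regret of order $\sqrt n$ against an RKHS by
testing the forecast errors only against the kernel features and the learner's
own decisions. \citet{PR} give an elementary account of this method for
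continuous best responses. Adapting it is the shortest route to the trading
theorem that we know from the forecasting literature. One must still construct
forecasts, bound two sums of forecast errors, and convert these bounds into a
comparison of gains. One must also treat the jump of the best response from
selling to buying, either by Vovk's forecasts in the lexicographic square or by
the randomized search of \citet{Dwork}. General methods of online linear
optimization need no forecasts. However, gradient descent has to be tuned to
the norm of $D$, and its parameter-free versions \citep{MO} multiply this norm
by a logarithmic factor that the trading theorem does not have.

In this paper we bound the regret directly. If the trader was fully long before
a rise, or at his lowest position before a fall, then no competitor did better,
and the step can be forgotten. The regret on the other steps is a dot product
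with a single vector. An explicit choice of position makes each increment of
this vector have a nonpositive dot product with its current value, so its
length is $O(\sqrt n)$.

The ingredients are classical. The length estimate is that of
\citet{Blackwell} and \citet{Novikoff}. A regret vector with an extra
coordinate for the player's own payoff is used by \citet{Gordon}, \citet{ABH}
and \citet{GK}. In our problem their method would require, at each step, a
projection onto a cone with infinitely many constraints; forgetting steps takes
the place of this projection. A related way of discarding gradients at a
constraint appears in \citet{Cutkosky}. Our rule for the position is the
``root or endpoint'' rule of \citet{VTS}, applied to a position instead of a
forecast; \citet{NR} also use that rule with an affine function. The
$\sqrt n$ rate and the form of our bound are already in \citet{Vovk} for
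binary outcomes. Our contribution is the combination of these ideas into the
proof of Theorem~\ref{core}.

Section~\ref{prelim} fixes the notation. In Section~\ref{frac} we prove the
regret bound for fractional positions. The main result of V'yugin and Trunov,
that is, the two theorems of their Section~4 and the theorem of their
Section~5, follows in Theorem~\ref{main} (Section~\ref{rkhs}) and
Theorem~\ref{cont} (Section~\ref{univ}). Their auxiliary calibration theorem
and their further results on discontinuous strategies are neither used nor
reproved.

\section{Preliminaries}\label{prelim}

Let $\F$ be an RKHS on $[0,1]$ with dot product $(f\cdot g)$ and a continuous
kernel $K$. Thus the functions $k_x=K(x,\cdot)$ belong to $\F$, and
$f(x)=(f\cdot k_x)$ for all $f\in\F$. The embedding constant
$c_\F=\sup_x\|k_x\|_\F$ is finite, so all functions in $\F$ are bounded.

We use the same method of randomization as \citet{KF} and \citet{VT}. Let $N$ be
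a positive integer. The {\it random rounding} of $y\in[0,1]$ to the grid
$\{0,1/N,\dots,1\}$ is the random variable $\tilde y$ with mean $y$ and values
in $\{\lfloor Ny\rfloor/N,\lceil Ny\rceil/N\}$. For any function $\phi$ on the
grid, $y\mapsto E\phi(\tilde y)$ is the piecewise linear interpolant of $\phi$.

We also use the Azuma--Hoeffding inequality (see \citealt{CBL}, Appendix~A.1).
Let $\G_1\subseteq\G_2\subseteq\cdots$ be $\sigma$-fields. Let $Y_i$ be bounded
and $\G_{i+1}$-measurable, with values in an interval of length at most $\ell$
whose endpoints are $\G_i$-measurable. Then for any $n$ and $0<\delta<1$, with
probability at least $1-\delta$,
\begin{equation}\label{azuma}
\sum_{i=1}^nY_i\ge\sum_{i=1}^nE(Y_i\mid\G_i)-\ell\sqrt{\frac n2\ln\frac1\delta}.
\end{equation}

Throughout, $a\in\{0,-1\}$ is the lowest position allowed: $a=0$ if the trader
only goes long, and $a=-1$ if he may also go short.

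\section{Fractional trading with side information}\label{frac}

In this section the trader may hold any real number $m_i\in[a,1]$ of shares.
Call step $i$ a {\it hit} if $m_i=1$ and $\Delta S_i>0$, or if $m_i=a$ and
$\Delta S_i<0$. Call every other step a {\it miss}.

The algorithm in Figure~\ref{alg} keeps a function $g_i\in\F$ and a number
$b_i$, and changes them only after a miss. In the third case of the rule we
have $ab_{i-1}<g_{i-1}(\x_i)<b_{i-1}$, so $b_{i-1}>0$ and $a<m_i<1$. The value
$g_{i-1}(\x_i)$ is computed as the sum of $K(\x_j,\x_i)\Delta S_j$ over the
earlier misses $j$.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.92\textwidth}{
{\bf Fractional trading algorithm}. Start with $g_0=0$ and $b_0=0$.

{\bf FOR} $i=1,2,\dots$

Read $\x_i$ and choose the position by the first case that applies:
\[
m_i=\begin{cases}
1&\text{if }g_{i-1}(\x_i)\ge b_{i-1},\\
a&\text{if }g_{i-1}(\x_i)\le ab_{i-1},\\
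g_{i-1}(\x_i)/b_{i-1}&\text{otherwise.}
\end{cases}
\]
Read $S_i$. After a hit, keep $g_i=g_{i-1}$ and $b_i=b_{i-1}$. After a miss, put
\[
g_i=g_{i-1}+\Delta S_i\,k_{\x_i},\qquad b_i=b_{i-1}-m_i\Delta S_i.
\]
{\bf ENDFOR}
}}
\caption{Fractional trading algorithm}\label{alg}
\end{figure}

\begin{theorem}\label{core}
For any signals, any real prices, any $n$, and any $f\in\F$ with values in
$[a,1]$,
\[
\sum_{i=1}^n(f(\x_i)-m_i)\Delta S_i\le(\|f\|_\F+1)B_n,
\qquad\text{where }B_n=\sqrt{(c_\F^2+1)\sum_{i=1}^n(\Delta S_i)^2}.
\]
\end{theorem}
{\it Proof.} Put $u_i=g_{i-1}(\x_i)-b_{i-1}m_i$. By the choice of the position,
$u_i>0$ implies $m_i=1$, and $u_i<0$ implies $m_i=a$. So $u_i\Delta S_i$ can be
positive only at a hit. Hence, at a miss,
\begin{align*}
\|g_i\|_\F^2+b_i^2
&=\|g_{i-1}\|_\F^2+b_{i-1}^2+2u_i\Delta S_i+
(\|k_{\x_i}\|_\F^2+m_i^2)(\Delta S_i)^2\\
&\le\|g_{i-1}\|_\F^2+b_{i-1}^2+(c_\F^2+1)(\Delta S_i)^2.
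\end{align*}
A hit changes nothing, and therefore $\|g_n\|_\F^2+b_n^2\le B_n^2$.

At a hit we have $(f(\x_i)-m_i)\Delta S_i\le0$, because $a\le f\le1$. Dropping
these terms and using the Cauchy--Schwarz inequality, we get
\[
\sum_{i=1}^n(f(\x_i)-m_i)\Delta S_i
\le\sum_{\text{misses }i\le n}(f(\x_i)-m_i)\Delta S_i
=(f\cdot g_n)+b_n\le(\|f\|_\F+1)B_n.\quad\triangle
\]

\section{Competing with strategies from an RKHS}\label{rkhs}

We now turn to the game of \citet{VT}, shown in Figure~\ref{game}. All prices
$S_0,S_1,\dots$ lie in $[0,1]$. The position must be $1$ or $a$, and it must
come from comparing a rounded forecast with the rounded last price:
\begin{equation}\label{rule}
\tilde M_i=\begin{cases}
1&\text{if }\tilde p_i>\tilde S_{i-1},\\
a&\text{otherwise.}
\end{cases}
\end{equation}

\begin{figure}[ht]
\centering
\fbox{\parbox{0.92\textwidth}{
{\bf Randomized trading game}.

{\bf FOR} $i=1,2,\dots$

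Both traders are shown a signal $\x_i\in[0,1]$.

{\it Trader D} takes the position $D(\x_i)$.

{\it Trader M} computes $p_i\in[0,1]$, privately draws independent roundings
$\tilde p_i$ and $\tilde S_{i-1}$, and takes the position (\ref{rule}).

{\it Stock Market} sets $S_i\in[0,1]$.

The traders earn $D(\x_i)\Delta S_i$ and $\tilde M_i\Delta S_i$, respectively.

{\bf ENDFOR}
}}
\caption{Randomized trading game}\label{game}
\end{figure}

{\it Stock Market} may use any measurable adaptive strategy. When it sets
$S_i$, it may know $p_i$ and the whole past, but not the two draws of step
$i$.\footnote{The martingale step of the original proof needs the same
convention, and the theorem fails without it. Let $S_0=0$ and $\x_i=S_{i-1}$. At
odd steps let $S_i=1/2$. At even steps let $S_i=0$ if $\tilde M_i=1$, and
$S_i=1$ otherwise. Over an even step and the next one, {\it Trader M} earns at
most $0$, while $D(x)=1-x$ earns $1/4$.} The signals are arbitrary.

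If $a=-1$, call every function $D$ {\it admissible}. If $a=0$, call $D$
admissible when it is nonnegative. In both cases $D/\|D\|_+$ has values in
$[a,1]$. Informally, it remains to choose $p_i$ so that $\tilde M_i$ has mean
$m_i$.

\begin{theorem}\label{main}
For each $a\in\{0,-1\}$ there are an algorithm for computing $p_i$ and a fixed
sequence of grids such that the strategy (\ref{rule}) has the following
properties.
\begin{itemize}
\item Almost surely, (\ref{goal}) holds for all admissible $D\in\F$.
\item For any $n$ and $0<\delta<1$, with probability at least $1-\delta$, all
admissible $D\in\F$ satisfy
\begin{align}
\sum_{i=1}^n\tilde M_i\Delta S_i\ge{}&
\|D\|_+^{-1}\sum_{i=1}^nD(\x_i)\Delta S_i-\nu(n)\notag\\
&-\|D\|_+^{-1}\|D\|_\F\sqrt{(c_\F^2+1)n}
-(1-a)\sqrt{\frac n2\ln\frac1\delta},\label{bound}
\end{align}
where $\nu(n)=1+\min\bigl\{\sqrt{(c_\F^2+1)n},\,2n\bigr\}$.
\end{itemize}
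\end{theorem}

The smaller of two positive numbers is at most their geometric mean, so
\[
\nu(n)\le3(c_\F^2+1)^{1/4}n^{3/4}.
\]
In place of $\nu(n)$, V'yugin and Trunov have
$30(c_\F^2+1)^{1/4}n^{3/4+\epsilon}$ for $a=0$ and
$52(c_\F^2+1)^{1/4}n^{3/4+\epsilon}$ for $a=-1$. Their other terms are those of
(\ref{bound}), with $\ln(2/\delta)$ for $\ln(1/\delta)$. Thus (\ref{bound})
implies both of their bounds, for all $\epsilon>0$ at once.

\medskip\noindent
{\it Proof.} Compute $m_i$ as in Figure~\ref{alg}, and at step $i$ use the grid
with $N=2^{i+1}$. Let $\G_i$ be generated by the signals and prices up to and
including step $i$, and by the draws made before step $i$.

If $S_{i-1}\le1-1/N$, then $\tilde S_{i-1}<1$. So the continuous piecewise
linear function $h(p)=P\{\tilde p>\tilde S_{i-1}\}$, where the probability is
over the two roundings, has $h(0)=0$ and $h(1)=1$. Let $p_i$ be the least
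solution of $h(p)=(m_i-a)/(1-a)$. Then $E(\tilde M_i\mid\G_i)=m_i$.

If $S_{i-1}>1-1/N$, put $p_i=0$. Then $\tilde M_i=a$ and $\Delta S_i<1/N$, so
$(m_i-\tilde M_i)\Delta S_i\le2/N$.

In both cases $E(\tilde M_i\Delta S_i\mid\G_i)\ge m_i\Delta S_i-2^{-i}$. The
variable $Y_i=\tilde M_i\Delta S_i$ lies between $a\Delta S_i$ and
$\Delta S_i$, so (\ref{azuma}) applies with $\ell=1-a$. With probability at
least $1-\delta$,
\begin{equation}\label{dev}
\sum_{i=1}^n\tilde M_i\Delta S_i\ge\sum_{i=1}^nm_i\Delta S_i-1-
(1-a)\sqrt{\frac n2\ln\frac1\delta}.
\end{equation}
This event does not involve $D$. Now apply Theorem~\ref{core} to
$f=D/\|D\|_+$. Since $|\Delta S_i|\le1$, we have $B_n\le\sqrt{(c_\F^2+1)n}$,
and the sum estimated there is also trivially at most $2n$. Hence
\begin{equation}\label{det}
\sum_{i=1}^n(f(\x_i)-m_i)\Delta S_i\le\|f\|_\F\sqrt{(c_\F^2+1)n}+\nu(n)-1.
\end{equation}
Together, (\ref{dev}) and (\ref{det}) give (\ref{bound}).

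Finally, take $\delta=n^{-2}$. By the Borel--Cantelli lemma, almost surely
(\ref{dev}) holds for all large $n$. Dividing (\ref{bound}) by $n$ gives
(\ref{goal}) for all admissible $D\in\F$. $\triangle$

\medskip
To compare the strategy $L\tilde M_i$ with an admissible $D\in\F$ such that
$\|D\|_\infty\le L$, apply Theorem~\ref{main} to $D/L$ and multiply by $L$.

\section{Universal consistency}\label{univ}

To compete with all continuous strategies, it is enough to run the algorithm in
an RKHS that contains the continuous piecewise linear functions.

\begin{theorem}\label{cont}
For each $a\in\{0,-1\}$ there is a strategy of the form (\ref{rule}) such that,
almost surely, (\ref{goal}) holds for all admissible continuous functions $D$
on $[0,1]$.
\end{theorem}
{\it Proof.} Let $\F$ be the Sobolev space of absolutely continuous functions
on $[0,1]$ with square integrable derivative, with the dot product
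$(f\cdot g)=f(0)g(0)+\int_0^1f'(t)g'(t)\,dt$. Its kernel is
$K(x,y)=1+\min\{x,y\}$, since $(f\cdot k_x)=f(0)+\int_0^xf'(t)\,dt=f(x)$. Use
the strategy of Theorem~\ref{main} for this space, and fix an outcome for which
(\ref{goal}) holds for all admissible functions in $\F$.

Let $D$ be continuous and admissible, and let $\eta>0$. On a fine enough grid,
the piecewise linear interpolant $f$ of $D/\|D\|_+$ is uniformly within $\eta$
of $D/\|D\|_+$. It belongs to $\F$ and has values in $[a,1]$, so it is
admissible and $\|f\|_+=1$. Replacing $f$ by $D/\|D\|_+$ changes the average
gain by at most $\eta$. So the lower limit in (\ref{goal}) is at least $-\eta$,
and $\eta$ is arbitrary. $\triangle$

\section{Conclusion}

The universal trading theorem follows from a perceptron-type estimate and one
application of the Azuma--Hoeffding inequality. The numbers $p_i$ serve only to
put the strategy in the form (\ref{rule}). The theorem does not require them to
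be calibrated, and we do not claim that they are.

The proof also shows where the assumptions are used. For the RKHS bound,
randomization and bounded prices enter only in Section~\ref{rkhs}. With
fractional positions the strategy is deterministic, has no parameter besides
the kernel, and its regret is controlled by the quadratic variation of the
prices, whatever their range. As in the original theorem, transaction costs are
not taken into account.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2011)]{ABH}
J.~Abernethy, P.~Bartlett, and E.~Hazan. Blackwell approachability and
no-regret learning are equivalent. In {\it COLT}, 2011.

\bibitem[Blackwell(1956)]{Blackwell}
D.~Blackwell. An analog of the minimax theorem for vector payoffs.
{\it Pacific Journal of Mathematics}, 6:1--8, 1956.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CBL}
N.~Cesa-Bianchi and G.~Lugosi. {\it Prediction, Learning, and Games}.
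Cambridge University Press, 2006.

\bibitem[Cover(1991)]{Cover}
T.~Cover. Universal portfolios. {\it Mathematical Finance}, 1:1--29, 1991.

\bibitem[Cover and Ordentlich(1996)]{CoverOrd}
T.~Cover and E.~Ordentlich. Universal portfolios with side information.
{\it IEEE Transactions on Information Theory}, 42:348--363, 1996.

\bibitem[Cutkosky(2020)]{Cutkosky}
A.~Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning.
In {\it ICML}, 2020.

\bibitem[Dawid(1982)]{Dawid}
A.~P. Dawid. The well-calibrated Bayesian. {\it Journal of the American
Statistical Association}, 77:605--610, 1982.

\bibitem[Dwork et~al.(2024)]{Dwork}
C.~Dwork, C.~Hays, N.~Immorlica, J.~C. Perdomo, and P.~Tankala. From fairness
to infinity: Outcome-indistinguishable (omni)prediction in evolving graphs.
arXiv:2411.17582, 2024.

\bibitem[Gordon(2006)]{Gordon}
G.~Gordon. No-regret algorithms for online convex programs. In {\it NIPS}, 2006.

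\bibitem[Grand-Cl\'ement and Kroer(2021)]{GK}
J.~Grand-Cl\'ement and C.~Kroer. Conic Blackwell algorithm: Parameter-free
convex-concave saddle-point solving. arXiv:2105.13203, 2021.

\bibitem[Kakade and Foster(2004)]{KF}
S.~Kakade and D.~Foster. Deterministic calibration and Nash equilibrium.
In {\it COLT}, 2004.

\bibitem[McMahan and Orabona(2014)]{MO}
H.~B. McMahan and F.~Orabona. Unconstrained online linear learning in Hilbert
spaces: Minimax algorithms and normal approximations. arXiv:1403.0628, 2014.

\bibitem[Noarov and Roth(2026)]{NR}
G.~Noarov and A.~Roth. Defensive boosting for online probabilistic forecasting.
arXiv:2608.13554, 2026.

\bibitem[Novikoff(1962)]{Novikoff}
A.~Novikoff. On convergence proofs on perceptrons. In {\it Symposium on the
Mathematical Theory of Automata}, 1962.

\bibitem[Perdomo and Recht(2025)]{PR}
J.~C. Perdomo and B.~Recht. In defense of defensive forecasting.
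arXiv:2506.11848, 2025.

\bibitem[Vovk(2005)]{Vovk}
V.~Vovk. Competitive on-line learning with a convex loss function.
arXiv:cs/0506041, 2005.

\bibitem[Vovk et~al.(2005)]{VTS}
V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting.
In {\it AISTATS}, 2005.

\bibitem[V'yugin(2013)]{Vyugin}
V.~V'yugin. Universal algorithm for trading in stock market based on the method
of calibration. In {\it ALT}, 2013.

\bibitem[V'yugin and Trunov(2012)]{VT}
V.~V'yugin and V.~Trunov. Universal algorithm for online trading based on the
method of calibration. arXiv:1205.3767, 2012.

\end{thebibliography}

\end{document}
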